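\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fc}{\mathfrak{c}}

\begin{document}

\title[Critical decay rates]{Critical Decay Rates for the Weiss Condition and Infinite-time Admissibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how fast a dense set of orbits of a bounded $C_0$-semigroup on a Hilbert space must decay to guarantee that some nonzero vector satisfies the Weiss resolvent condition or is infinite-time admissible. For $2<p<\infty$ we obtain an exact test: a nonincreasing rate $r$ guarantees a nonzero $p$-Weiss vector, and then a dense set of them, if and only if $\int^\infty r(t)/(t\log t)\,dt<\infty$. For the $2$-Weiss condition and for $L^p$-admissibility with $2\le p<\infty$, the rate $(\log t)^{-\beta}$ suffices if and only if $\beta>1$. We also answer a question of Wakaiki on bounded semigroups on Banach spaces. For $2\le p<\infty$, the estimate $\|T(t)A^{-1}\|=O(t^{-1/\alpha})$ implies the $L^p$-infinite-time admissibility of $(-A)^{-\alpha/p}$ on every space of martingale cotype $p$, and for spaces of the form $L^p(\R;E)$ this geometric assumption is necessary.
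\end{abstract}

\maketitle

\section{Introduction}

Consider the linear system
\[
\dot z(t)=Az(t)+u(t)b,\qquad t\ge0,
\]
where $A$ generates a bounded $C_0$-semigroup $(T(t))_{t\ge0}$ on a complex Hilbert space $X$, $b\in X$, and $u$ is a scalar input. We compare three ways of measuring its stability: the decay of free orbits, the growth of $\|R(\lambda,A)b\|$ as $\re\lambda\to0+$, and the boundedness of the response to inputs. The last two are expressed by the following notions, which go back to Weiss \cite{Weiss1989,Weiss1991}.

\begin{definition}\label{def:vectors}
Let $2\le p<\infty$. A vector $b\in X$ is a \emph{$p$-Weiss vector} if there exists $K\ge0$ such that
\[
\|R(\lambda,A)b\|\le \frac{K}{(\re\lambda)^{1-1/p}}\qquad\text{whenever }\re\lambda>0.
\]
It is \emph{$L^p$-admissible} if there exists $K\ge0$ such that
\[
\int_0^\infty|\langle T(t)b,y\rangle|^p\,dt\le K^p\|y\|^p\qquad\text{for all }y\in X.
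\]
\end{definition}

These are the $p$-Weiss condition and $L^p$-infinite-time admissibility of the observation functional $\langle\,\cdot\,,b\rangle$ for $A^*$. By duality, $b$ is $L^2$-admissible precisely when inputs of finite energy produce bounded states.

The resolvent description of polynomial decay is due to Borichev and Tomilov \cite{BT2010}. Wakaiki \cite{Wakaiki} connected it with the Weiss condition: if $A$ is invertible, then $\|T(t)A^{-1}\|=O(t^{-1/\alpha})$ holds exactly when the operator $(-A)^{-\alpha/p}$ satisfies the $p$-Weiss condition. Developing a method of Zwart \cite{Zwart2005}, he also used decay of order $(\log t)^{-\beta}$, $\beta>1/2$, to pass from a strengthened Weiss condition to admissibility. These results concern decay in operator norm, which excludes spectrum on the imaginary axis, apart from the origin in some variants.

When the boundary spectrum is arbitrary, one works with individual orbits. Tomilov \cite{Tomilov2001} proved that the semigroup is strongly stable if, for a dense set of vectors $b$, one has $\sqrt\xi\,R(\xi+i\eta,A)b\to0$ as $\xi\to0+$ for every $\eta\in\R$; see also \cite[Theorem~2.8]{CST2020} and the recent criteria in \cite{CNV2026}. We go in the opposite direction and ask how much decay is needed to produce resolvent bounds of power type, uniformly in $\eta$.

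\begin{definition}
A \emph{rate} is a nonincreasing function $r\colon[0,\infty)\to(0,\infty)$. A semigroup \emph{decays at rate $r$} if the vectors $x$ with $\|T(t)x\|=O(r(t))$ as $t\to\infty$ are dense.
\end{definition}

A direct estimate of the Laplace transform shows that $x$ is a $p$-Weiss vector if $\|T(t)x\|=O(t^{-1/p})$. Far less is needed if $x$ may be slightly perturbed. Our main result, Theorem~\ref{thm:Weiss}, states that for $2<p<\infty$, decay at rate $r$ forces the $p$-Weiss vectors to be dense if and only if
\[
\int^\infty\frac{r(t)}{t\log t}\,dt<\infty .
\]
Thus $(\log\log t)^{-1-\varepsilon}$ is enough, whereas $(\log\log t)^{-1}$ is not. No regularity of $r$ and no spectral assumption is required. If the integral diverges, there may be no nonzero $p$-Weiss vector for any finite $p$.

For the $2$-Weiss condition and for admissibility, the threshold lies elsewhere. The condition $\int^\infty r(t)\,dt/t<\infty$ is sufficient, and $\int^\infty r(t)\,dt/(t\log\log t)<\infty$ is necessary (Theorem~\ref{thm:adm}). This settles all rates $(\log t)^{-\beta}$, including the endpoint $\beta=1$. We do not close the gap between these two integral conditions.

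The positive results rest on the estimate behind the Besov calculus of Peller \cite{Peller1982} and of Batty, Gomilko and Tomilov \cite{BGT2021}. We apply it to bounded holomorphic functions that oscillate slowly and are small where the local resolvent is large. Corrections of this kind are in the spirit of Wolff \cite{Wolff1982}. The examples are built from triangular semigroups whose corners act on widely separated time scales. This idea originates with Foguel \cite{Foguel1964}; see \cite{MT2007} for a related obstruction to quasisimilarity to contractions. To reach the critical rates, we arrange that the contributions of different scales add up linearly rather than in square mean.

Finally, we return to polynomial decay. It was left open in \cite{Wakaiki} whether, for bounded semigroups on Banach spaces, $\|T(t)A^{-1}\|=O(t^{-1/\alpha})$ implies that $(-A)^{-\alpha/p}$ is $L^p$-infinite-time admissible. This was proved there for multiplication semigroups on $L^q$ with $q\le p$. Theorem~\ref{thm:cotype} shows that for $2\le p<\infty$ the answer is governed by martingale cotype.

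Section~\ref{sec:prelim} contains preliminary estimates. In Section~\ref{sec:main} we state the Hilbert space theorems and prove their positive parts. The examples are constructed in Section~\ref{sec:examples}, and Section~\ref{sec:poly} treats polynomial decay.

\subsection*{Notation}
We write $\C_+$ for the open right half-plane, $\lambda=\xi+i\eta$ for its points, and $R(\lambda,A)=(\lambda I-A)^{-1}$. The Hardy spaces on $\C_+$ are $H^2$ and $H^\infty$, and $\cP[\varphi]$ is the Poisson integral of a function $\varphi$ on the boundary, which we identify with $\R$. The notation $a\lesssim b$ means that $a\le Kb$ for a constant $K$, whose dependence is specified where it matters.

\section{Preliminaries}\label{sec:prelim}

In this section $(T(t))_{t\ge0}$ is a $C_0$-semigroup on a Hilbert space $X$ with $c\coloneqq\sup_{t\ge0}\|T(t)\|<\infty$.

\subsection{Weiss vectors and admissible vectors}
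By H\"older's inequality, every $L^p$-admissible vector is a $p$-Weiss vector. Both conditions become weaker as $p$ increases, because orbits are bounded and $\|R(\lambda,A)\|\le c/\xi$.

When one of the conditions in Definition~\ref{def:vectors} is fixed, we write $[b]$ for the sum of $\|b\|$ and the least constant $K$. If a bounded operator $\Psi$ intertwines two semigroups, that is, $\Psi T(t)=T_1(t)\Psi$ for all $t$, then
\begin{equation}\label{eq:intertwine}
[\Psi b]\le\|\Psi\|\,[b].
\end{equation}

\subsection{An estimate for the Hille--Phillips calculus}
Let $\mathcal A$ be the algebra of Laplace transforms $F$ of functions $f\in L^1(0,\infty)$, and put $F(-A)x=\int_0^\infty f(t)T(t)x\,dt$. By the Paley--Wiener theorem, $F\in\mathcal A$ whenever $F(\cdot-\sigma)\in H^2$ for some $\sigma>0$.

Fix $x\ne0$ and define
\[
\rho(\lambda)\coloneqq\xi\|R(\bar\lambda,A)x\|^2,\qquad
a(\xi)\coloneqq\Big(\int_\R\rho(\xi+i\eta)\,d\eta\Big)^{1/2}.
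\]
Plancherel's theorem gives $a(\xi)^2=2\pi\xi\int_0^\infty e^{-2\xi t}\|T(t)x\|^2dt$. Hence $a$ is positive and bounded. Splitting the integral at $t=\xi^{-1/2}$, we obtain
\begin{equation}\label{eq:a}
a(\xi)\lesssim\xi^{1/4}\|x\|+\|T(\xi^{-1/2})x\|.
\end{equation}
For a holomorphic function $F$ on $\C_+$, define the extended seminorm
\[
\cN(F)\coloneqq\int_0^\infty\Big(\int_\R|F'(\xi+i\eta)|^2\rho(\xi+i\eta)\,d\eta\Big)^{1/2}d\xi .
\]
The next lemma is a local form of the estimate used in \cite{BGT2021}.

\begin{lemma}\label{lem:besov}
If $F\in\mathcal A$, then $\|F(-A)x\|\le2c\,\cN(F)$.
\end{lemma}

\begin{proof}
Let $y\in X$. By Plancherel's theorem, $\int_\R\|R(\bar\lambda,A)^*y\|^2d\eta\le\pi c^2\|y\|^2/\xi$. In particular, $\langle R(\bar\lambda,A)^2x,y\rangle$ is integrable in $\eta$, and Fourier inversion gives
\[
te^{-\xi t}\langle T(t)x,y\rangle=\frac1{2\pi}\int_\R e^{-i\eta t}\langle R(\bar\lambda,A)^2x,y\rangle\,d\eta .
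\]
Since $\int_0^\infty4\xi t^2e^{-2\xi t}d\xi=1$ for $t>0$, Fubini's theorem yields
\[
\langle F(-A)x,y\rangle=-\frac2\pi\int_0^\infty\xi\int_\R F'(\lambda)\,
\langle R(\bar\lambda,A)x,R(\bar\lambda,A)^*y\rangle\,d\eta\,d\xi .
\]
Now apply the Cauchy--Schwarz inequality to the inner integral.
\end{proof}

\section{Slow decay of Hilbert space semigroups}\label{sec:main}

\subsection{The thresholds}
The following integral test is the main result of the paper.

\begin{theorem}\label{thm:Weiss}
For a rate $r$ and a fixed $2<p<\infty$, the following statements are equivalent:
\begin{enumerate}[\upshape(i)]
\item $\displaystyle\int_2^\infty\frac{r(t)}{t\log t}\,dt<\infty$.
\item Every bounded $C_0$-semigroup on a Hilbert space that decays at rate $r$ has a dense set of $p$-Weiss vectors.
\item Every bounded $C_0$-semigroup on a nonzero Hilbert space that decays at rate $r$ has a nonzero $p$-Weiss vector.
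\end{enumerate}
\end{theorem}

Admissibility and the $2$-Weiss condition require faster decay.

\begin{theorem}\label{thm:adm}
Let $r$ be a rate.
\begin{enumerate}[\upshape a)]
\item If $\int_1^\infty r(t)\,dt/t<\infty$, then every bounded $C_0$-semigroup on a Hilbert space that decays at rate $r$ has a dense set of $L^2$-admissible vectors.
\item If $\int_3^\infty r(t)\,dt/(t\log\log t)=\infty$, then there is a bounded $C_0$-semigroup on a nonzero separable Hilbert space that decays at rate $r$, has no nonzero $2$-Weiss vector, and has no nonzero $L^p$-admissible vector for any $2\le p<\infty$.
\end{enumerate}
\end{theorem}

We record two consequences before turning to the proofs. The rate $1/\log(e+t)$ satisfies both Theorem~\ref{thm:Weiss}(i) and the assumption of Theorem~\ref{thm:adm}.b). This separates the two notions in Definition~\ref{def:vectors} in a strong sense.

\begin{corollary}
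There is a strongly stable $C_0$-semigroup on a nonzero Hilbert space whose $p$-Weiss vectors are dense for every $2<p<\infty$, but which has no nonzero $L^q$-admissible vector for any $2\le q<\infty$.
\end{corollary}

The second consequence concerns the Lyapunov equation
\begin{equation}\label{eq:Lyap}
2\re\langle PA^*y,y\rangle=-\|B^*y\|^2,\qquad y\in D(A^*),
\end{equation}
for bounded operators $P\ge0$ on $X$ and $B\colon\ell^2\to X$.

\begin{corollary}
If a bounded $C_0$-semigroup on a separable Hilbert space decays at rate $(\log(e+t))^{-\beta}$ with $\beta>1$, then \eqref{eq:Lyap} has a solution in which $P$ is injective and $B$ has dense range. For $\beta=1$ there is such a semigroup, on a nonzero space, for which \eqref{eq:Lyap} implies $B=0$.
\end{corollary}

\begin{proof}
Let $\beta>1$. By Theorem~\ref{thm:adm}.a) and scaling, there are $L^2$-admissible vectors $b_n$ with dense span and $\sum[b_n]^2<\infty$. Put $Be_n=b_n$ and $\langle Py,y\rangle=\int_0^\infty\|B^*T(t)^*y\|^2dt$. These operators have the stated properties. Conversely, integration of \eqref{eq:Lyap} along orbits gives $\int_0^\infty\|B^*T(t)^*y\|^2dt\le\langle Py,y\rangle$, so every vector in the range of $B$ is $L^2$-admissible. Now use Theorem~\ref{thm:adm}.b).
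\end{proof}

\subsection{Correction of a single vector}
The positive parts of both theorems hold orbit by orbit.

\begin{proposition}\label{prop:positive}
Let $(T(t))_{t\ge0}$ be a bounded $C_0$-semigroup on a Hilbert space $X$, and let $x\in X$.
\begin{enumerate}[\upshape a)]
\item If $\int_1^\infty\|T(t)x\|\,dt/t<\infty$, then $x$ is a limit of $L^2$-admissible vectors.
\item If $\int_2^\infty\|T(t)x\|\,dt/(t\log t)<\infty$ and $2<p<\infty$, then $x$ is a limit of $p$-Weiss vectors.
\end{enumerate}
\end{proposition}

We may assume that $x\ne0$. For $0<\xi<1$, put $\delta(\xi)=1$ in case a) and $\delta(\xi)=1/\log(e/\xi)$ in case b). By \eqref{eq:a} and the substitution $t=\xi^{-1/2}$,
\begin{equation}\label{eq:J}
J\coloneqq\int_0^1\delta(\xi)a(\xi)\,\frac{d\xi}{\xi}<\infty .
\end{equation}
In the rest of this section, implicit constants may depend on the semigroup, $x$ and $p$.

\begin{lemma}\label{lem:dom}
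Assume \eqref{eq:J}.
\begin{enumerate}[\upshape a)]
\item Let $F_j$ be holomorphic and converge to $0$ locally uniformly on $\C_+$. If $|F_j|\le K/\xi$ on $\C_+$ and $\xi|F_j'|\le K\delta(\xi)$ for $\xi<1$, with $K$ independent of $j$, then $\cN(F_j)\to0$.
\item There is a positive function $\nu\in L^1(\R)$ with the following property. If $F$ is holomorphic, $\Phi\in H^\infty$, $|F|\le K\xi^{-1/2}$ for $\xi\ge1/2$, and $\xi^2|F'|^2\le\delta(\xi)^2\cP[|\Phi|^2]$ for $\xi<1$, then
\[
\cN(F)\lesssim K+\Big(\int_\R|\Phi(i\eta)|^2\nu(\eta)\,d\eta\Big)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
a) Cauchy's estimate gives $|F_j'|\le4K/\xi^2$. Since $a$ is bounded and $J<\infty$, dominated convergence applies to both integrals in $\cN(F_j)$.

b) For $\xi\ge1$ we have $|F'|\lesssim K\xi^{-3/2}$, so this range contributes $O(K)$. The measure
\[
dm=\frac{\delta(\xi)\rho(\lambda)}{\xi a(\xi)}\,d\eta\,d\xi,\qquad0<\xi<1,
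\]
has mass $J$. By the Cauchy--Schwarz inequality in $\xi$, the range $\xi<1$ contributes at most $J^{1/2}(\int\cP[|\Phi|^2]\,dm)^{1/2}$. By Fubini's theorem we can take
\[
\nu(s)=\frac1\pi\int\frac{\xi}{|\lambda-is|^2}\,dm(\lambda),
\]
whose integral is $J$.
\end{proof}

Both corrections are built from the function
\[
H(\lambda)\coloneqq\frac1\pi\int_\R\frac{\nu(s)}{\lambda-is}\,ds .
\]
We have $\re H=\cP[\nu]>0$, $|H|\lesssim1/\xi$, and $H(\cdot+\sigma)\in H^2$ for each $\sigma>0$. The Schwarz--Pick lemma gives $\xi|H'|\le|H|$. We shall also use that $|1+z|^2\ge1+|z|^2$ for $\re z\ge0$.

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
a) For $0<\varepsilon<1$ and $\sigma\ge0$, let $g_\sigma=1/(1+\varepsilon H(\cdot+\sigma))$. Then $|g_\sigma|\le1$ and $|1-g_\sigma|\le\varepsilon|H(\cdot+\sigma)|$ for $\xi>-\sigma$. In particular, $\xi|g_\sigma'|\le1$ on $\C_+$, and $1-g_\sigma\in\mathcal A$ if $\sigma>0$. By Lemmas~\ref{lem:besov} and~\ref{lem:dom}.a), the vectors $b_\sigma=x-(1-g_\sigma)(-A)x$ converge to some $b$ as $\sigma\to0+$, and
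\[
\|b-x\|\le2c\,\cN(1-g_0)\to0\qquad\text{as }\varepsilon\to0.
\]

Let $u\in L^1\cap L^2(0,\infty)$ have Laplace transform $\hat u$, and put $F=\hat ug_\sigma\in\mathcal A$. Then $|F|\le\|u\|_2\xi^{-1/2}$, and Cauchy's formula gives $\xi|F'|\le\cP[|F|]\le\cP[|F|^2]^{1/2}$. Lemma~\ref{lem:dom}.b) with $\Phi=F$ shows that
\[
\Big\|\int_0^\infty u(t)T(t)b_\sigma\,dt\Big\|\lesssim\|u\|_2+
\Big(\int_\R\frac{|\hat u(i\eta)|^2\nu(\eta)}{(1+\varepsilon\cP[\nu](\sigma+i\eta))^2}\,d\eta\Big)^{1/2}.
\]
Let $\sigma\to0+$ and use dominated convergence. Since $\nu/(1+\varepsilon\nu)^2\le1/\varepsilon$, we obtain $\|\int_0^\infty u(t)T(t)b\,dt\|\lesssim\varepsilon^{-1/2}\|u\|_2$. Thus $b$ is $L^2$-admissible.

b) The idea is to average the preceding correction over a long range of its parameter, which makes its derivative smaller. Fix $\varepsilon>0$, depending only on $p$, with $2\varepsilon<1/2-1/p$. In this proof $n$, $n_0$ and $N$ denote powers of $2$. Define
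\[
H_n\coloneqq H(\cdot+e^{-n}),\qquad
G_n\coloneqq\frac1{\varepsilon n}\int_{\varepsilon n}^{2\varepsilon n}\frac{dv}{1+e^{-v}H_n}.
\]
For $\xi>-e^{-n}$ we have
\begin{equation}\label{eq:Gn}
|G_n|\le\min\{1,e^{2\varepsilon n}/|H_n|\},\qquad|1-G_n|\le e^{-\varepsilon n}|H_n|,
\end{equation}
and
\[
|G_n'|\le\frac1{\varepsilon n}\frac{|H_n'|}{|H_n|}\int_\R\frac{e^{-v}|H_n|}{1+e^{-2v}|H_n|^2}\,dv
\le\frac{\pi}{2\varepsilon n(\xi+e^{-n})}.
\]
Let $g_N=\prod_{n_0\le n\le N}G_n$. Then $|g_N|\le1$, $1-g_N^2\in\mathcal A$, and $|1-g_N|\lesssim e^{-\varepsilon n_0}/\xi$. As $N\to\infty$, the products converge locally uniformly to a function $g$. Moreover,
\begin{equation}\label{eq:Bloch}
\xi|g_N'(\lambda)|\lesssim\sum_n\frac{\xi}{n(\xi+e^{-n})}\lesssim\delta(\xi),\qquad0<\xi<1.
\end{equation}
Indeed, the terms with $n\le\frac12\log(1/\xi)$ sum to at most $2\sqrt\xi$, and the others to at most $\min\{2,4/\log(1/\xi)\}$. By Lemmas~\ref{lem:besov} and~\ref{lem:dom}.a), the vectors $b_N=x-(1-g_N^2)(-A)x$ converge to some $b$, and
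\[
\|b-x\|\le2c\,\cN(1-g^2)\to0\qquad\text{as }n_0\to\infty .
\]

It remains to show that $b$ is a $p$-Weiss vector for each fixed $n_0$. Since $\|R(\mu,A)\|\le c/\re\mu$, it suffices to consider $\mu\in\C_+$ with $s\coloneqq\re\mu<e^{-n_0}$. Choose $n>n_0$ with $n/2<\log(1/s)\le n$, and let $N\ge n$. Then
\[
R(\mu,A)b_N=F(-A)x,\qquad F(\lambda)\coloneqq\frac{g_N(\lambda)^2}{\lambda+\mu},
\]
and $|F|\le1/\xi$. The function $\xi\log(e/\xi)$ increases on $(0,1)$, so $\xi/(\xi+s)\le\log(e/s)\,\delta(\xi)$ there. Together with \eqref{eq:Bloch}, this gives
\[
\xi|F'|\le\frac{|g_N|}{|\lambda+\mu|}\Big(2\xi|g_N'|+\frac{\xi}{\xi+s}\Big)
\lesssim n\,\delta(\xi)\frac{|G_n|}{|\lambda+\mu|},\qquad0<\xi<1 .
\]
We apply Lemma~\ref{lem:dom}.b) with $\Phi$ a constant multiple of $nG_n/(\lambda+\mu)$, using $|\Phi|^2\le\cP[|\Phi|^2]$. Letting $N\to\infty$, we obtain
\begin{equation}\label{eq:Rb}
\|R(\mu,A)b\|\lesssim1+n\Big(\int_\R\frac{|G_n(i\eta)|^2\nu(\eta)}{|i\eta+\mu|^2}\,d\eta\Big)^{1/2}.
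\end{equation}
Partition $\R$ into intervals $\Lambda$ of length $e^{-n}\le s$. For $\eta\in\Lambda$,
\[
|H_n(i\eta)|\ge\cP[\nu](e^{-n}+i\eta)\ge\frac1{2\pi|\Lambda|}\int_\Lambda\nu .
\]
Hence \eqref{eq:Gn} yields $\int_\Lambda|G_n|^2\nu\le2\pi e^{2\varepsilon n}|\Lambda|$. On each $\Lambda$ the function $|i\eta+\mu|$ varies by a factor of at most $2$. The integral in \eqref{eq:Rb} is therefore $O(e^{2\varepsilon n}/s)$, and
\[
\|R(\mu,A)b\|\lesssim\log(1/s)\,s^{-1/2-2\varepsilon}\lesssim s^{-1+1/p}.\qedhere
\]
\end{proof}

\section{Semigroups without Weiss vectors or admissible vectors}\label{sec:examples}

By a \emph{condition} $\fc$ we mean the $p$-Weiss condition or $L^p$-admissibility, for some $2\le p<\infty$. Put $\varkappa=1/2-1/p$ in the first case and $\varkappa=0$ in the second. We say that a rate $r$ is \emph{slow for $\fc$} if
\[
\int_3^\infty\frac{r(t)}{t\log t}\,dt=\infty\ \text{ when }\varkappa>0,\qquad
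\int_3^\infty\frac{r(t)}{t\log\log t}\,dt=\infty\ \text{ when }\varkappa=0 .
\]

\begin{proposition}\label{prop:negative}
Let $r$ be slow for every condition in a nonempty countable set $\mathcal C$, and let $\varepsilon>0$. There is a $C_0$-semigroup on a nonzero separable Hilbert space that is bounded by $1+\varepsilon$, decays at rate $r$, and has no nonzero vector satisfying any of the conditions in $\mathcal C$.
\end{proposition}

\subsection{Weighted shifts and time scales}
A \emph{weight} is a nonincreasing function $\omega\colon\R\to(0,\infty)$. Let $L^2_\omega$ be the Hilbert space with norm $\|f\|_\omega=\|\omega f\|_2$. The right shifts $S(t)f=f(\cdot-t)$, $t\ge0$, form a $C_0$-semigroup of contractions on it. We write $(f,\phi)=\int f\bar\phi$ for the unweighted pairing.

We may assume that $r\le1$. Define $\cE\coloneqq L^2_w$, where
\[
w(s)\coloneqq1+|s|\quad(s<0),\qquad w(s)\coloneqq r(2s)\quad(s\ge0).
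\]
If $f$ has compact support, then $\|S(t)f\|_w\le r(t)\|f\|_2$ for large $t$.

Fix a condition $\fc$ for which $r$ is slow. Put $\ell_1=1$ and
\[
m_k\coloneqq\big\lceil(k^2\ell_k^\varkappa)^{2p}\big\rceil,\quad
\tau_k\coloneqq4m_k\ell_k,\quad\ell_{k+1}\coloneqq24\tau_k,\quad\gamma_k\coloneqq r(6\tau_k).
\]
If $\varkappa>0$, then $\log\tau_{k+1}\lesssim\log\tau_k$. If $\varkappa=0$, then $\log(\tau_{k+1}/\tau_k)\lesssim\log k\le\log\log\tau_k$ for $k\ge2$. Thus the intervals $[6\tau_k,6\tau_{k+1}]$ have uniformly bounded measure with respect to $dt/(t\log t)$ or $dt/(t\log\log t)$, respectively. Since $r$ is nonincreasing and slow,
\begin{equation}\label{eq:diverge}
\sum_{k}\gamma_k=\infty .
\end{equation}

Let $\theta_k$ be the continuous function that equals $1$ for $|s|\le\ell_k/4$, vanishes for $|s|\ge\ell_k/2$, and is affine in between. Regarding it as a multiplication operator, define
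\[
P_k\coloneqq\frac1{\sqrt{m_k}}\sum_{j=0}^{m_k-1}S(j\ell_k),\qquad Q_k\coloneqq P_k\theta_k .
\]
On the unweighted space $L^2(\R)$, the operator $P_k$ preserves the norm of every function supported in an interval of length $\ell_k$. Hence $Q_k^*Q_k=\theta_k^2$, where the adjoint is always taken in $L^2(\R)$. If $Q$ is $Q_k$ or $Q_k^*$, then $Qf$ is supported in $[-\tau_k/4,\tau_k/4]$ and depends only on the restriction of $f$ to this interval.

Write $[Q]_t\coloneqq S(t)Q-QS(t)$. The function $\theta_k(\cdot-t)-\theta_k$ is bounded by $4t/\ell_k$ and supported in two intervals of length $\ell_k$. Since $P_k$ commutes with shifts,
\begin{equation}\label{eq:comm}
\|[Q]_t\|_{L^2\to L^2}\le8t/\ell_k,\qquad Q\in\{Q_k,Q_k^*\}.
\end{equation}

The condition $\fc$ is used through the following lemma.

\begin{lemma}\label{lem:force}
Let $\omega$ be a weight equal to $1$ on $[-\tau_k,\tau_k]$, and let $h\in L^2_\omega$ satisfy $\fc$ for the shift semigroup. If $\phi\in C_c^\infty(\R)$ is supported in $[-\ell_k/4,\ell_k/4]$, then
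\[
|(h,Q_k\phi)|\lesssim k^{-2}[h],
\]
with a constant depending only on $\phi$ and $p$.
\end{lemma}

\begin{proof}
We drop the index $k$ and note that $Q\phi=P\phi$. It suffices to obtain the bound $\ell^\varkappa m^{-1/(2p)}[h]$, up to a constant.

Suppose that $h$ is a $p$-Weiss vector. Choose a smooth $\chi\colon\R\to[0,1]$ supported in $[-\tau,\tau]$, equal to $1$ on $[-\tau/2,\tau/2]$, and with $|\chi'|\le3/\tau$. For $\lambda=1/\tau+i\eta$, the function $u=\int_0^\infty e^{-\lambda t}S(t)h\,dt$ satisfies $\lambda u+u'=h$. Therefore
\[
\Big|\int h\chi e^{i\eta s}ds\Big|=\Big|\int u\,(\chi/\tau-\chi')e^{i\eta s}ds\Big|
\lesssim\tau^{-1/2}\|u\|_\omega\le\tau^\varkappa[h].
\]
The Fourier transform of $P\phi$ is that of $\phi$ multiplied by $m^{-1/2}\sum_{j<m}e^{-ij\ell\eta}$. Since $\ell\ge1$, the $L^1$-bound for the Dirichlet kernel shows that it has $L^1$-norm $O(m^{-1/2}\log(2m))$. By Parseval's identity,
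\[
|(h,P\phi)|=|(\chi h,P\phi)|\lesssim\ell^\varkappa m^{-1/p}\log(2m)\,[h],
\]
which is enough.

Suppose next that $h$ is $L^p$-admissible, and let $v(t)=(S(t)h,P\phi)$. Then $v'(t)=(S(t)h,P\phi')$, so both $v$ and $v'$ have norm $O([h])$ in $L^p(0,\infty)$. The Sobolev inequality on unit intervals gives $\sum_{j\ge0}|v(j\ell)|^p\lesssim[h]^p$. Hence $|v(j\ell)|\lesssim m^{-1/(2p)}[h]$ for some integer $0\le j\le\sqrt m$. The function $S(-j\ell)P\phi-P\phi$ is supported in $[-\tau,\tau]$ and has $L^2$-norm $\sqrt{2j/m}\,\|\phi\|_2$. Thus $|v(j\ell)-v(0)|\lesssim m^{-1/4}[h]$, and the claim follows because $p\ge2$.
\end{proof}

\subsection{The basic extension}
We now extend the shift on $\cE$ so that a given functional is small on all vectors satisfying $\fc$, without spoiling the decay.

\begin{lemma}\label{lem:block}
Let $r$ be slow for $\fc$, let $\delta,L>0$, and let $\phi\in C_c^\infty(\R)$ be supported in $[-L,L]$. There are a Hilbert space $Z$ and a $C_0$-semigroup
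\[
(f,\zeta)\mapsto\big(S(t)f,\ \Delta(t)f+U(t)\zeta\big)
\]
on $\cE\oplus Z$ with the following properties:
\begin{enumerate}[\upshape a)]
\item There are $d\ge1$, an isomorphism $V\colon Z\to\cE^d$ and a bounded operator $G\colon\cE\to\cE^d$ such that $(f,\zeta)\mapsto Gf+V\zeta$ intertwines the semigroup with the shift. All functions in the range of $G$ are supported in one compact interval.
\item $\|\Delta(t)\|\le\delta$ and $\|U(t)\|\le1+\delta$ for all $t\ge0$.
\item If $f$ is supported in $[-L,L]$, then $\|\Delta(t)f\|\le\delta r(t)\|f\|_w$ for all $t\ge0$.
\item If $x=(f,\zeta)$ satisfies $\fc$, then $|(f,\phi)|\le\delta[x]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $k_0$ with $\ell_{k_0}\ge8L$. The parameters $0<\epsilon<1$ and $k_1\ge k_0$ will be chosen later, in this order. Put
\[
\cI=\{k_0,\dots,k_1\},\quad N=|\cI|,\quad k_2=k_1+N^2,\quad\cJ=\{k_1+1,\dots,k_2\}.
\]
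For $k\in\cI\cup\cJ$, define
\[
\omega_k(s)=\begin{cases}w(s),&s<-\tau_k,\\1,&|s|\le\tau_k,\\N^{-2}w(s),&s>\tau_k,\end{cases}
\qquad
\omega(s)=\begin{cases}w(s),&s<-\tau_{k_1},\\1,&-\tau_{k_1}\le s\le L,\\N^{-1},&L<s\le\tau_{k_2},\\N^{-1}w(s),&s>\tau_{k_2}.\end{cases}
\]
Let $\omega_*$ equal $N^{-1}$ on $[-\tau_{k_1},L]$ and agree with $\omega$ elsewhere. All these functions are weights, and each is bounded above and below by positive multiples of $w$.

Let $Z$ consist of the triples $\zeta=(y,g,z)$, where
\[
y\in\bigoplus_{k\in\cI}L^2_{\omega_k},\qquad g\in L^2_\omega,\qquad z\in\bigoplus_{j\in\cJ}L^2_{\omega_j},
\]
with $\|\zeta\|^2=\epsilon^2\|y\|^2+\epsilon^4\|g\|_\omega^2+\epsilon^6\|z\|^2$. Introduce new coordinates on $\cE\oplus Z$ by
\begin{equation}\label{eq:coord}
\tilde y_k=y_k+\gamma_kQ_kf,\qquad
\tilde g=g+\sum_{k\in\cI}Q_k^*y_k,\qquad
\tilde z_j=z_j+N^{-1}Q_j\tilde g .
\end{equation}
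This triangular change of coordinates is bounded and invertible. We define the semigroup by letting $S(t)$ act on each of $f,\tilde y_k,\tilde g,\tilde z_j$. Then a) holds with $Gf+V\zeta=(\tilde y,\tilde g,\tilde z)$. In the original coordinates, the orbit is
\begin{equation}\label{eq:orbit}
\begin{aligned}
y_k(t)&=S(t)y_k+\gamma_k[Q_k]_tf,\\
g(t)&=S(t)g+\sum_{k\in\cI}[Q_k^*]_ty_k-\sum_{k\in\cI}Q_k^*\,\gamma_k[Q_k]_tf,\\
z_j(t)&=S(t)z_j+N^{-1}[Q_j]_t\tilde g .
\end{aligned}
\end{equation}

\emph{Boundedness.} Consider the three families
\begin{align*}
&\gamma_kQ_k\colon L^2_w\to L^2_{\omega_k}\quad(k\in\cI),\qquad
Q_k^*\colon L^2_{\omega_k}\to L^2_\omega\quad(k\in\cI),\\
&N^{-1}Q_k\colon L^2_{\omega_*}\to L^2_{\omega_k}\quad(k\in\cJ).
\end{align*}
Let $(B_k)$ be one of them. Comparing the weights on $[-\tau_k,\tau_k]$, we see that $\|B_k\|\le1$; for the first family we use $\gamma_k\le w(\tau_k)$. Hence $\|[B_k]_t\|\le2$ for all $t$.

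If $t\le\ell_k$, then $[B_k]_t$ acts within $[-\tau_k,\tau_k]$, and the same comparison with \eqref{eq:comm} gives $\|[B_k]_t\|\le8t/\ell_k$. If $t>3\tau_k$, then $B_kS(t)$ depends only on values at $s<-\tau_k$, where the weight is at least $\tau_k$. Its norm is thus at most $1/\tau_k$. For these $t$, the functions in the range of $S(t)B_k$ are supported in $s>\tau_k$. So $\|S(t)B_k\|$ is at most $N^{-2}$, $N^{-1}$ and $N^{-2}$ for the three families, which have $N$, $N$ and $N^2$ members, respectively.

For each $t$, at most one $k$ satisfies $\ell_k<t\le3\tau_k$. Since the scales grow at least geometrically, $\sum_k\|[B_k]_t\|$ is bounded by an absolute constant. We also have
\begin{equation}\label{eq:gtilde}
\|\tilde g\|_{\omega_*}\le\|g\|_\omega+N^{-1}\sum_{k\in\cI}\|y_k\|_{\omega_k}\le\|g\|_\omega+\|y\|.
\end{equation}
Thus the four-by-four matrix of the semigroup in the variables $f,y,g,z$ is lower triangular, its diagonal entries are contractions, and its other entries are bounded by an absolute constant. By the choice of the norm on $Z$,
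\begin{equation}\label{eq:bdd}
\|\Delta(t)\|\lesssim\epsilon,\qquad\|U(t)\|-1\lesssim\epsilon ,
\end{equation}
with absolute constants.

\emph{Decay.} Let $f$ be supported in $[-L,L]$, and let $\zeta=0$. By \eqref{eq:orbit},
\[
y_k(t)=\gamma_k[Q_k]_tf,\qquad g(t)=-\sum_{k\in\cI}Q_k^*y_k(t),\qquad z(t)=0 .
\]
If $t\le\ell_k/8$, then $\theta_k=1$ on the supports of $f$ and $S(t)f$, so $y_k(t)=0$. At most one $k$ satisfies $\ell_k/8<t\le3\tau_k$, and for this index
\[
\|Q_k^*y_k(t)\|_\omega\le\|y_k(t)\|_{\omega_k}\le2\gamma_k\|f\|_2\le2r(t)\|f\|_2 .
\]
If $t>3\tau_k$, then $y_k(t)=\gamma_kS(t)Q_kf$ is supported in $s>t/2>\tau_k$. In this case $Q_k^*y_k(t)=0$ and $\|y_k(t)\|_{\omega_k}\le N^{-2}r(t)\|f\|_2$. Summing over $k$, we obtain
\begin{equation}\label{eq:dec}
\|\Delta(t)f\|\lesssim\epsilon\,r(t)\|f\|_2\le\frac{\epsilon}{w(L)}\,r(t)\|f\|_w,
\end{equation}
again with an absolute constant. By \eqref{eq:bdd} and \eqref{eq:dec}, we can fix $\epsilon$ so that b) and c) hold for every choice of $k_1$.

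\emph{The functional.} From now on constants may depend on $\phi$, $p$ and $\epsilon$, but not on $k_1$. Let $x=(f,\zeta)$ satisfy $\fc$. The maps $x\mapsto\tilde y_k\in L^2_{\omega_k}$ and $x\mapsto\tilde z_j\in L^2_{\omega_j}$ intertwine the semigroup with the shift. By \eqref{eq:gtilde} and $\|B_k\|\le1$, their norms are $O(\epsilon^{-3})$. Hence \eqref{eq:intertwine} and Lemma~\ref{lem:force} give
\[
\sum_{k\in\cI}|(\tilde y_k,Q_k\phi)|+\sum_{j\in\cJ}|(\tilde z_j,Q_j\phi)|\lesssim[x].
\]
Since $Q_k^*Q_k\phi=\phi$ for $k\ge k_0$, it follows from \eqref{eq:coord} that
\begin{align}
\sum_{j\in\cJ}(\tilde z_j,Q_j\phi)&=\sum_{j\in\cJ}(z_j,Q_j\phi)+N(\tilde g,\phi),\label{eq:second}\\
\sum_{k\in\cI}(\tilde y_k,Q_k\phi)&=(\tilde g,\phi)-(g,\phi)+(f,\phi)\sum_{k\in\cI}\gamma_k .\label{eq:first}
\end{align}
By the Cauchy--Schwarz inequality, the sum on the right of \eqref{eq:second} has modulus at most $N\|z\|\,\|\phi\|_2$. Therefore $|(\tilde g,\phi)|\lesssim[x]$. Also $|(g,\phi)|\lesssim[x]$, because $\omega=1$ on $[-L,L]$. Now \eqref{eq:first} yields
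\[
|(f,\phi)|\sum_{k=k_0}^{k_1}\gamma_k\lesssim[x].
\]
By \eqref{eq:diverge}, d) holds if $k_1$ is large enough.
\end{proof}

\subsection{Iteration}
Each extension creates new coordinates, and these must be treated in their turn.

\begin{proof}[Proof of Proposition~\ref{prop:negative}]
Let $\mathcal D\subset C_c^\infty(\R)$ be a countable set that separates locally integrable functions. Choose a sequence $(i_n,\phi_n,\fc_n)_{n\ge1}$ with $i_n\le n$ in which every element of $\mathbb N\times\mathcal D\times\mathcal C$ occurs infinitely often. Put $\delta_n=2^{-n-1}\varepsilon$.

We construct semigroups $T_n$ on spaces $X_n=Z_0\oplus\dots\oplus Z_n$, together with a growing finite list of contractions $\Psi_1,\Psi_2,\dots$ into $\cE$. At stage $n$ the list has more than $n$ members. They intertwine $T_n$ with $S$, and their common kernel in $X_n$ is trivial. Each $\Psi_i$ is extended by zero to all later summands. We start with $Z_0=\cE$, $T_0=S$ and $\Psi_1=V_0=I$.

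At stage $n\ge1$, choose $L_n\ge n$ so that $[-L_n,L_n]$ contains the support of $\phi_n$ and the supports of all functions in the ranges of $G_1,\dots,G_{n-1}$. Lemma~\ref{lem:block}, applied to $\fc_n,\delta_n,L_n,\phi_n$, provides $Z_n,\Delta_n,U_n,G_n,V_n$. For $x\in X_{n-1}$ and $\zeta\in Z_n$, set
\[
T_n(t)(x,\zeta)\coloneqq\big(T_{n-1}(t)x,\ \Delta_n(t)\Psi_{i_n}x+U_n(t)\zeta\big).
\]
This is a $C_0$-semigroup because $\Psi_{i_n}$ intertwines $T_{n-1}$ with $S$. Add to the list the components of the map $(x,\zeta)\mapsto G_n\Psi_{i_n}x+V_n\zeta$, multiplied by positive constants to make them contractions. By Lemma~\ref{lem:block}.a), the enlarged list has the required properties.

On $X=\bigoplus_{n\ge0}Z_n$, define $(T(t)x)_0=S(t)x_0$ and
\[
(T(t)x)_n\coloneqq U_n(t)x_n+\Delta_n(t)\Psi_{i_n}x,\qquad n\ge1 .
\]
Then $\|T(t)\|\le1+\delta_1+\sum_n\delta_n\le1+\varepsilon$. The semigroup law holds componentwise, and strong continuity follows by dominated convergence.

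Suppose that $x$ satisfies $\fc\in\mathcal C$. The map $x\mapsto(\Psi_{i_n}x,x_n)$ is a contraction into $\cE\oplus Z_n$ and intertwines $T$ with the semigroup of Lemma~\ref{lem:block}. Hence $|(\Psi_{i_n}x,\phi_n)|\le\delta_n[x]$ whenever $\fc_n=\fc$. It follows that $(\Psi_ix,\phi)=0$ for all $i$ and all $\phi\in\mathcal D$. Thus $x=0$.

It remains to check the decay. The vectors $x\in Z_m$, $m\ge0$, for which $V_mx$ has compact support span a dense subspace. Fix one of them. The components of $T(t)x$ with index less than $m$ vanish, and the $m$th is $V_m^{-1}S(t)V_mx=O(r(t))$. For $n>m$ the component is $\Delta_n(t)f_n$, where $f_n=\Psi_{i_n}x$.

The function $f_n$ is a multiple of a component of $V_mx$, or of a component of an element in the range of one of $G_1,\dots,G_{n-1}$. So it has compact support, which lies in $[-L_n,L_n]$ for all large $n$. For these $n$, Lemma~\ref{lem:block}.c) gives $\|\Delta_n(t)f_n\|\le\delta_nr(t)\|x\|$. For each of the finitely many remaining $n$, Lemma~\ref{lem:block}.a) gives
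\[
\Delta_n(t)f_n=V_n^{-1}\big(S(t)G_nf_n-G_nS(t)f_n\big)=O(r(t)).
\]
Therefore $\|T(t)x\|=O(r(t))$.
\end{proof}

\begin{proof}[Proofs of Theorems~\ref{thm:Weiss} and~\ref{thm:adm}]
Proposition~\ref{prop:positive} gives Theorem~\ref{thm:adm}.a) and the implication (i) $\Rightarrow$ (ii) of Theorem~\ref{thm:Weiss}. The implication (ii) $\Rightarrow$ (iii) is trivial. If (i) fails, apply Proposition~\ref{prop:negative} to the $q$-Weiss conditions for $q=3,4,\dots$. The resulting semigroup has no nonzero $p$-Weiss vector for any finite $p$, so (iii) fails. For Theorem~\ref{thm:adm}.b), apply the same proposition to the $2$-Weiss condition and to $L^q$-admissibility for $q=2,3,\dots$.
\end{proof}

\section{Polynomial decay of Banach space semigroups}\label{sec:poly}

Fix $\alpha>0$ and $2\le p<\infty$. We say that a Banach space $X$ has the \emph{endpoint property} if, for every bounded $C_0$-semigroup on $X$ with invertible generator $A$ and $\|T(t)A^{-1}\|=O(t^{-1/\alpha})$, there exists $K>0$ such that
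\begin{equation}\label{eq:endpoint}
\int_0^\infty\|T(t)(-A)^{-\alpha/p}x\|^p\,dt\le K\|x\|^p,\qquad x\in X .
\end{equation}
The converse implication, from \eqref{eq:endpoint} to the decay estimate, holds on every Banach space \cite{Wakaiki}.

\begin{theorem}\label{thm:cotype}
For fixed $\alpha>0$ and $2\le p<\infty$, the following statements hold:
\begin{enumerate}[\upshape a)]
\item Every Banach space of martingale cotype $p$ has the endpoint property.
\item For a Banach space $E$, the space $L^p(\R;E)$ has the endpoint property if and only if $E$ has martingale cotype $p$.
\end{enumerate}
\end{theorem}

Thus the question from \cite{Wakaiki} has a positive answer on $L^q$-spaces with $1<q\le p$, and a negative answer on $L^p(\R;\ell^1)$.

We use two characterizations of martingale cotype $p$. By Pisier's theorem \cite{Pisier1975}, $E$ has this property if and only if it has an equivalent norm such that, for some $\kappa>0$,
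\begin{equation}\label{eq:convex}
\Big\|\frac{u+v}2\Big\|^p+\kappa\Big\|\frac{u-v}2\Big\|^p\le\frac{\|u\|^p+\|v\|^p}2,\qquad u,v\in E.
\end{equation}
By \cite{Xu1998,MTX2006}, it is also equivalent to the estimate
\begin{equation}\label{eq:Lusin}
\int_0^\infty\|h\,\partial_h(\mathsf p_h*f)\|_p^p\,\frac{dh}h\lesssim\|f\|_p^p,\qquad f\in L^p(\R;E),
\end{equation}
where $\mathsf p_h$ is the Poisson kernel. Note that \eqref{eq:convex} passes to $L^p(\R;E)$ by integration. The first step below is related to the variation estimates for ergodic averages in \cite{AR2015}.

\begin{proof}[Proof of Theorem~\ref{thm:cotype}]
a) We may assume that the norm of $X$ satisfies \eqref{eq:convex}. For $f\in L^p(\R;X)$, let $f_h(s)=h^{-1}\int_s^{s+h}f$. Since $f_{2h}=(f_h+f_h(\cdot+h))/2$, we have
\[
\kappa\|f_h-f_{2h}\|_p^p\le\|f_h\|_p^p-\|f_{2h}\|_p^p .
\]
Take $f=\mathbf 1_{[0,2]}T(\cdot)x$ and put $M_h=h^{-1}\int_0^hT(s)\,ds$. Then $f_h(s)=T(s)M_hx$ for $s,h\in(0,1]$. We sum over $h=2^{-j}$, $j\ge1$, and use $\|T(1)v\|^p\lesssim\int_0^1\|T(s)v\|^pds$. This gives
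\begin{equation}\label{eq:xj}
\sum_{j\ge1}\|x_j\|^p\lesssim\|x\|^p,\qquad x_j\coloneqq(M_{2^{-j}}-M_{2^{1-j}})T(1)x .
\end{equation}

Put $\beta=\alpha/p$, fix an integer $n>\beta$, and define the uniformly bounded operators
\[
N_h=I-M_h,\qquad V_h=I-N_h^{n+1},\qquad W_h=(V_h+V_{2h})\sum_{i=0}^nN_h^iN_{2h}^{n-i}.
\]
Then $V_h^2-V_{2h}^2=W_h(M_h-M_{2h})$, and $V_h\to I$ strongly as $h\to0$. Hence
\begin{equation}\label{eq:series}
T(1)x=V_1^2T(1)x+\sum_{j\ge1}W_{2^{-j}}x_j .
\end{equation}
From $AM_h=(T(h)-I)/h$ and $V_h=M_h\sum_{i=0}^nN_h^i$ we get $\|AV_h\|+\|AW_h\|\lesssim1/h$. Also $\|A^{-1}N_h\|\lesssim h$, so $\|A^{-n}W_h\|\lesssim h^n$. The moment inequality \cite[Proposition~6.6.4]{Haase2006} then gives $\|(-A)^{-\beta}W_h\|\lesssim h^\beta$.

By \cite[Proposition~3.1]{BEPS2006}, the decay assumption implies $\|T(t)(-A)^{-\beta-1}\|\lesssim t^{-(\beta+1)/\alpha}$. Put $\psi(v)=\min\{v^\beta,v^{-1}\}$. Combining these estimates with \eqref{eq:series}, we obtain for $t\ge1$
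\[
\|T(t+1)(-A)^{-\beta}x\|\lesssim t^{-1/p}\Big(t^{-1/\alpha}\|x\|+\sum_{j\ge1}\psi(2^{-j}t^{1/\alpha})\|x_j\|\Big).
\]
Both $\sum_j\psi(2^{-j}t^{1/\alpha})$ and $\int_0^\infty\psi(2^{-j}t^{1/\alpha})\,dt/t$ are uniformly bounded. H\"older's inequality and \eqref{eq:xj} now give \eqref{eq:endpoint}.

b) Sufficiency follows from a). Suppose that $L^p(\R;E)$ has the endpoint property. Write $m(D)$ for the Fourier multiplier with symbol $m$, and let $A$ have symbol
\[
i\eta-q(\eta),\qquad q(\eta)\coloneqq(1+\eta^2)^{-\alpha/2}.
\]
Since $q(D)$ is convolution with an integrable Bessel kernel, $A$ generates a $C_0$-semigroup, and $T(t)$ is a translation composed with $e^{-tq}(D)$.

Let $(\varphi_j)_{j\ge0}$ be a standard smooth dyadic partition of unity, with $\varphi_j=\varphi(2^{-j}\,\cdot)$ for $j\ge1$. If $|m^{(i)}|\le K2^{-ij}$ on the support of $\varphi_j$ for $i=0,1,2$, then $(\varphi_jm)(D)$ has a kernel of $L^1$-norm $O(K)$. Put $t_j=t2^{-\alpha j}$. For some $c_0>0$, we obtain
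\[
\|(\varphi_je^{-tq})(D)\|\lesssim e^{-c_0t_j},\qquad
\|(\varphi_j(e^{-tq}-1))(D)\|\lesssim t_j\quad\text{if }t_j\le1 .
\]
We sum the first bound over $t_j>1$ and the second over $t_j\le1$. Since the partial sums of $\sum\varphi_j(D)$ are uniformly bounded, the semigroup is bounded. The same kernel estimate shows that $A$ is invertible and that
\[
\|T(t)A^{-1}\|\lesssim\sum_{j\ge0}2^{-j}e^{-c_0t_j}\lesssim t^{-1/\alpha}.
\]
Hence \eqref{eq:endpoint} holds.

For $1\le t_j\le2^\alpha$, apply the kernel estimate to $m(\eta)=(q(\eta)-i\eta)^{\alpha/p}e^{tq(\eta)}$. Since translations are isometric, it yields
\[
\|\varphi_j(D)f\|_p^p\lesssim2^{\alpha j}\|T(t)(-A)^{-\alpha/p}f\|_p^p .
\]
Averaging over these $t$ and summing, we get $\sum_{j\ge1}\|\varphi(2^{-j}D)f\|_p^p\lesssim\|f\|_p^p$. By dilation, the same estimate holds with the sum over all $j\in\mathbb Z$.

Finally, let $f$ be a Schwartz function whose Fourier transform has compact support in $\R\setminus\{0\}$. Such functions are dense in $L^p(\R;E)$. Applying the kernel estimate, with slightly wider cutoffs, to the symbol $h|\eta|e^{-h|\eta|}$ gives
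\[
\|h\,\partial_h(\mathsf p_h*f)\|_p\lesssim\sum_{j\in\mathbb Z}\min\{2^jh,(2^jh)^{-1}\}\,\|\varphi(2^{-j}D)f\|_p .
\]
As in a), H\"older's inequality yields \eqref{eq:Lusin}. Thus $E$ has martingale cotype $p$.
\end{proof}

\end{document}
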